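\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ee}{\mathbb{E}_\epsilon}
\newcommand{\Vol}{\mathrm{Vol}(\Omega)}

\begin{document}
\title{A Short Proof That Gaussian Process Modeling of a Deterministic Function Cannot Be Both Optimal and Reliable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian process emulators are often fitted to deterministic functions. Wang (2021) proved that, for functions in the reproducing kernel Hilbert space of the correlation function, only one order of the regularization parameter gives an optimal predictor, and that at this order the confidence interval based on maximum likelihood is not reliable. We give a short, self-contained proof. The bias is bounded from below, for every design, by testing the predictor on one oscillating function. The variance is bounded from below by testing it on a bump, after an estimate that needs only polynomial interpolation on a line segment and a binomial tail bound. The resulting lower bounds on the prediction error are stronger than the original ones. We also reprove the accompanying upper bounds, and show by example that two auxiliary assertions of the original paper need a restriction on their parameters.
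\end{abstract}

\section{Introduction}
An expensive computer code is commonly replaced by an emulator fitted to a limited number of runs. Gaussian process modeling is the usual choice, since one calculation delivers both a predictor and a confidence interval. The function of interest is deterministic, however. If it belongs to the reproducing kernel Hilbert space of the correlation function, it is smoother than the sample paths, and the model is misspecified.

\citet{wang} studied the cost of this misspecification. Suppose that the space has smoothness $\nu$, that $n$ noisy observations are taken at random locations in dimension $d$, and that the regularization parameter has order $n^\alpha$. The main theorem of that paper (Theorem 4.1 there) gives lower bounds which show that the predictor is not optimal unless $\alpha=d/(2\nu+d)$. For this $\alpha$, the confidence interval is then shown not to be reliable. The proof draws on metric entropy, several empirical process inequalities, a Sobolev extension theorem, and the decay of Mercer eigenvalues.

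Sharper rates have since appeared in work on kernel ridge regression. \citet{li23,li24} approximate the empirical covariance operator by its expectation, under assumptions on eigenvalue decay and on embeddings of interpolation spaces. Closest to our setting, \citet{tuo} determine the variance and the worst-case bias at a point. They rely on interpolation inequalities and on a two-sided comparison of the empirical and $L_2$ norms. \citet{sanz} determines the worst-case $L_2$ risk on the torus for quasi-uniform designs. That work tests the bias on Fourier modes, and uses Marcinkiewicz--Zygmund inequalities and resolvent estimates.

In this work, we show that Wang's main theorem needs no spectral theory, no empirical process theory, and no comparison of the empirical norm with the $L_2$ norm. Three observations suffice.
\begin{enumerate}
\item A predictor computed from bounded data has limited norm, so it cannot follow a fast oscillation. This bounds the bias from below, whatever the design.
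\item A smooth function stays large near the point where it is largest. Counting design points there bounds the power function from above.
\item When the power function is small, the predictor reproduces a narrow bump. It then puts substantial weight on few observations, which bounds the variance from below.
\end{enumerate}
Our contribution is this proof; the rates are the ones expected from the works above. The second observation adapts the norming set argument of \citet{jetter} (see also \citealp[Chapter 3]{wendland}), applied directly to the function instead of an approximating polynomial. It yields a sampling inequality of the kind found in \citet{rieger}. The third is an instance of the principle that small bias forces large variance \citep{low,derumigny}. Bumps are standard test functions for Mat\'ern kernels; see, for example, \citet{bull}.

Section \ref{sec:pre} fixes the setting. Sections \ref{sec:det} and \ref{sec:sto} state the results without and with noise. Section \ref{sec:ex} gives two counterexamples, and Section \ref{sec:con} concludes. The proofs are in the Appendix, where Sections \ref{app:main}--\ref{app:samp} contain the whole proof of the main theorem.

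\section{Preliminaries}\label{sec:pre}

\subsection{Gaussian process modeling and maximum likelihood estimation}
Let $\Omega\subset\RR^d$ be compact and convex, with positive volume. We write $\|\cdot\|_p$ for the norm of $L_p(\Omega)$ and $|\cdot|$ for the Euclidean norm. For a design $X=\{x_1,\dots,x_n\}\subset\Omega$ of distinct points, put $f(X)=(f(x_1),\dots,f(x_n))^T$. The data are
\[
Y=f(X)+\epsilon,\qquad \epsilon\sim N(0,\sigma_\epsilon^2I),
\]
with $\epsilon$ independent of $X$. The real correlation function $\Psi(x)=\int_{\RR^d}e^{i\omega^Tx}f_\Psi(\omega)\,d\omega$ has $\Psi(0)=1$, and the following condition is assumed throughout.

\begin{condition}\label{cond}
For some $\nu>d/2$ and $c_1,c_2>0$, and all $\omega\in\RR^d$,
\[
c_1(1+|\omega|^2)^{-\nu}\le f_\Psi(\omega)\le c_2(1+|\omega|^2)^{-\nu}.
\]
\end{condition}

Let $R=(\Psi(x_j-x_k))_{jk}$ and $r(x)=(\Psi(x-x_j))_j$. Given a regularization parameter $\mu\ge0$, the kriging weights, the predictor and the power function $P\in[0,1]$ are defined by
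\[
u(x)=(R+\mu I)^{-1}r(x),\qquad \hat f(x)=u(x)^TY,\qquad P(x)^2=1-u(x)^Tr(x).
\]
The maximum likelihood estimate of the process variance is $\hat\sigma^2=Y^T(R+\mu I)^{-1}Y/n$. The confidence interval is $\hat f(x)\pm\hat c(x)$, where $\hat c(x)=q\hat\sigma P(x)$ and $q>0$ is a fixed normal quantile.

Let $Sf(x)=u(x)^Tf(X)$, and let $\Ee$ denote expectation over the noise. Then
\begin{equation}\label{eq:bv}
\Ee\|f-\hat f\|_2^2=\|f-Sf\|_2^2+\sigma_\epsilon^2V,\qquad V=\int_\Omega|u(x)|^2\,dx.
\end{equation}

\subsection{Reproducing kernel Hilbert spaces and power functions}
Let $\N$ be the reproducing kernel Hilbert space of $\Psi$ on $\Omega$. We use the standard description of its norm through the Fourier transform $\F$ \citep[Theorems 10.12 and 10.47]{wendland}, which by Condition \ref{cond} gives
\begin{equation}\label{eq:norm}
\|g|_\Omega\|_\N^2\le C\int_{\RR^d}|\F g(\omega)|^2(1+|\omega|^2)^\nu\,d\omega,\qquad g\in C_c^\infty(\RR^d).
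\end{equation}
If $\gamma$ is a finite signed measure on $\Omega$, then $\int g\,d\gamma=\langle g,\int\Psi(\cdot-x)\,d\gamma(x)\rangle_\N$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
\Big|\int g\,d\gamma\Big|^2\le\|g\|_\N^2\int_{\RR^d}\Big|\int e^{i\omega^Tx}\,d\gamma(x)\Big|^2f_\Psi(\omega)\,d\omega,\qquad g\in\N.
\end{equation}
Fix a smooth $\varphi:\RR^d\to[0,1]$, supported in the open unit ball, with $\varphi(0)=1$. We call $\varphi_{x,\rho}=\varphi((\cdot-x)/\rho)$ a \emph{bump}. A change of variables in \eqref{eq:norm} gives
\begin{equation}\label{eq:bump}
\|\varphi_{x,\rho}\|_\N\le C\rho^{-s}\quad(0<\rho\le1),\qquad\text{where } s=\nu-d/2.
\end{equation}

Next let $k_x=\Psi(\cdot-x)-\sum_ju_j(x)\Psi(\cdot-x_j)$. The definitions give
\begin{equation}\label{eq:kx}
k_x(x)=P(x)^2,\qquad k_x(X)=\mu u(x),\qquad \langle f,k_x\rangle_\N=f(x)-Sf(x).
\end{equation}
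Taking $f=k_x$ in the last identity, and then applying the Cauchy--Schwarz inequality to it for general $f$, we obtain
\begin{equation}\label{eq:power}
P(x)^2=\|k_x\|_\N^2+\mu|u(x)|^2,\qquad |f(x)-Sf(x)|\le P(x)\|f\|_\N.
\end{equation}
These relations are well known; see \citet[Section 3.4]{kanagawa} and \citet[Lemma 1]{tuo}.

\subsection{Reliability of confidence intervals}
Following \citet{wang}, we compare the error with the width of the interval, with the convention $0/0=0$. Put
\[
\Q(f)=\Ee\|(f-\hat f)/\hat c\|_2^2 .
\]
For the interval to be \emph{$L_2$-weakly-reliable}, $\sup_{\|f\|_\N\le1}\mathbb{E}_X\Q(f)$ must stay bounded as $n\to\infty$. For it to be \emph{$L_2$-strongly-reliable}, the same must hold over balls whose radii increase to infinity at some rate.

\subsection{Problem settings}
In the noiseless case, $\sigma_\epsilon=\mu=0$. In the noisy case, $\sigma_\epsilon>0$, the points $x_j$ are independent and uniform on $\Omega$, and $\mu\asymp n^\alpha$ with $\alpha<1$. We set
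\[
\alpha_*=\frac{d}{2\nu+d}<\frac12,\qquad \kappa=1-(1-\alpha)\frac{d}{2\nu}<1 .
\]
The exponent $\kappa$ increases with $\alpha$. It vanishes at $\alpha=1-2\nu/d$ and equals $1-\alpha_*$ at $\alpha=\alpha_*$. The predictor is \emph{optimal} if $\sup_{\|f\|_\N\le1}\mathbb{E}\|f-\hat f\|_2^2$ has the minimax order $n^{\alpha_*-1}$ \citep{stone}.

Positive constants $c$ and $C$ may change between occurrences. They may depend on the fixed parameters, including the constants in $\mu\asymp n^\alpha$, but never on $n$, $X$ or $f$. A statement holds \emph{with high probability} if its probability over $X$ is at least $1-C\exp(-cn^\eta)$ for some $\eta>0$ and all $n$. Since $C$ can be enlarged, such a statement need only be proved for large $n$.

\section{When there is no noise}\label{sec:det}
Theorem 3.1 of \citet{wang} concerns Mat\'ern kernels and space-filling designs. It bounds the supremum below by $cn^{1/2-1/p}$ for $p>2$, and by $ca_n$ for $p=2$ over a ball of radius $a_n$. Both bounds are contained in the following statement.

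\begin{theorem}\label{thm:det}
Suppose $\sigma_\epsilon=\mu=0$. For every design $X$, every $a>0$ and every $2\le p\le\infty$,
\[
\sup_{\|f\|_\N\le a}\|(f-\hat f)/\hat c\|_p=\infty .
\]
This remains true if functions with $\hat\sigma=0$ are excluded.
\end{theorem}

The functions used in the proof depend on $X$. For a fixed function and nested designs on which it does not vanish, \citet{karvonen} show that the ratio is $O(n^{1/2})$.

\section{When there is noise}\label{sec:sto}
The main theorem consists of two lower bounds on the prediction error.

\begin{theorem}\label{thm:main}
Suppose $\sigma_\epsilon>0$ and $\mu\asymp n^\alpha$ with $\alpha<1$. The following hold for all $n$.

\noindent(i) For every design $X$ and every value of the noise vector $\epsilon$,
\[
\sup_{\|f\|_\N\le1}\|f-\hat f\|_2^2\ge cn^{\alpha-1}.
\]
Moreover, there is a function $f_n$ with $\|f_n\|_\N\le1$, not depending on $X$, such that $\Ee\|f-\hat f\|_2^2\ge cn^{\alpha-1}$ for $f=f_n$.

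\noindent(ii) Fix $\delta\in(0,1)$. With probability at least $1-C\exp(-cn^\delta)$, every $f\in\N$ satisfies
\[
\Ee\|f-\hat f\|_2^2\ge\sigma_\epsilon^2V\ge cn^{-\max(\kappa,\delta)}.
\]
\end{theorem}

This contains Theorem 4.1 of \citet{wang}. Part (i) there asserts, for $\alpha>\alpha_*$ and with high probability, lower bounds whose exponent simplifies to $(\alpha+\alpha_*)/2-1$, which is less than $\alpha-1$. Part (ii) there is the case $\alpha<\alpha_*$, $\delta=1/2$.

The same function $f_n$ shows that the confidence interval is too narrow.

\begin{theorem}\label{thm:ci}
Suppose $\alpha_*\le\alpha<1$. With high probability, for all $a>0$,
\[
\Q(\sqrt a\,f_n)\ge c\min\big(a\,n^{\kappa+\alpha-1},\,n^\kappa\big).
\]
The exponent $\kappa+\alpha-1$ is positive if $\alpha>\alpha_*$ and zero if $\alpha=\alpha_*$.
\end{theorem}

\begin{corollary}\label{cor}
If $\alpha\ne\alpha_*$, the predictor is not optimal. If $\alpha\ge\alpha_*$, the confidence interval is not $L_2$-strongly-reliable, and if $\alpha>\alpha_*$ it is not $L_2$-weakly-reliable. Hence no $\alpha<1$ gives both optimality and $L_2$-strong-reliability.
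\end{corollary}

For completeness we also recover the upper bounds for small $\mu$. They are not needed for the results above.

\begin{theorem}\label{thm:up}
Suppose $1-2\nu/d<\alpha<\alpha_*$. With high probability, the following hold.

\noindent(i) $\Q(f)\le C(1+\mu\|f\|_\N^2)$ for all $f\in\N$. In particular, $\sup_{\|f\|_\N\le\log n}\Q(f)\le C$ if $\alpha<0$.

\noindent(ii) $\sup_{\|f\|_\N^2\le\log n}\Ee\|f-\hat f\|_2^2\le C\inf_{f\in\N}\Ee\|\hat c\|_2^2$.
\end{theorem}

\section{Two examples}\label{sec:ex}
Theorems \ref{thm:ci} and \ref{thm:up} give every assertion of Theorem 4.2 of \citet{wang}, subject to two restrictions. At $\alpha=\alpha_*$, that theorem claims $\sup_{\|f\|_\N^2\le a_n}\Q(f)\ge ca_n$ for every $a_n\uparrow\infty$, and we obtain this for $a_n=O(n^{1-\alpha_*})$. It also claims $\sup_{\|f\|_\N\le\log n}\Q(f)\le C$ for every $\alpha<0$, and we require $\alpha>1-2\nu/d$. Without some restriction, both claims are false.

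\begin{prop}\label{prop:ex}
Let $\Omega=[0,1]$ and $\Psi(x)=(1+|x|)e^{-|x|}$, so that $\nu=2$ and $\alpha_*=1/5$.

\noindent(i) If $\mu=n^{1/5}$, then $\sup_{\|f\|_\N^2\le n^4}\Q(f)\le Cn^{7/2}$ with high probability.

\noindent(ii) If $\mu=n^{-22}$ and $n$ is large, then $\Q(0)\ge cn$ with probability at least $1-1/n$.
\end{prop}

In both places the original argument uses $\mu\hat\sigma^2\asymp1$, which can fail when $f$ is very large or $\mu$ is very small. By Corollary \ref{cor}, the conclusion of that paper is unaffected.

\section{Conclusions and discussion}\label{sec:con}
The conflict between optimal prediction and reliable intervals can be seen from two test functions, an oscillation and a bump. In Theorems \ref{thm:main} and \ref{thm:ci}, the design enters only through a lower bound on the number of points in small cubes, and the noise only through its mean and covariance. The same proofs therefore cover any design density bounded away from zero, and any centered noise with covariance $\sigma_\epsilon^2I$.

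We have not determined the exact range of negative $\alpha$ for which Theorem \ref{thm:up}(i) holds. Nor do we treat a regularization parameter estimated from the data, for which the predictor is no longer linear.

\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:det}}
Let $g$ be a multiple of a bump supported in $\Omega\setminus X$, with $\|g\|_\N=a/2$. For $0<\theta\le a/2$, put $f=g+\theta\Psi(\cdot-x_1)$, so that $\|f\|_\N\le a$. The vector $Y$ is $\theta$ times the first column of $R$. Hence $f-\hat f=g$ and $\hat\sigma^2=\theta^2/n>0$. Since $P\le1$, the ratio has $L_p$ norm at least $\sqrt n\|g\|_p/(q\theta)$. Let $\theta\to0$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use two lemmas, which are proved in the next two sections.

\begin{lemma}\label{lem:wave}
Let $\lambda=n^{\alpha-1}$. There is a function $f_n$ such that, for every design $X$ of size $n$,
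\[
\|f_n\|_\N\le1,\qquad\|f_n\|_\infty\le C\sqrt\lambda,\qquad\|f_n-Sf_n\|_1\ge c\sqrt\lambda .
\]
\end{lemma}

\begin{lemma}\label{lem:samp}
Let $0<h\le1$. With probability at least $1-Ch^{-d}\exp(-cnh^d)$,
\begin{align}
\|g\|_\infty^2&\le C\Big(h^{2s}\|g\|_\N^2+\frac{|g(X)|^2}{nh^d}\Big)\quad\text{for all }g\in\N,\label{eq:samp}\\
\|P\|_\infty^2&\le C\Big(h^{2s}+\frac{\mu}{nh^d}\Big).\label{eq:Pbound}
\end{align}
The constants depend only on $\Psi$ and $\Omega$.
\end{lemma}

\noindent\textbf{Part (i).} Put $b=f_n-Sf_n$. By Lemma \ref{lem:wave}, $\|b\|_2^2\ge\|b\|_1^2/\Vol\ge cn^{\alpha-1}$, and \eqref{eq:bv} gives the bound in expectation. For fixed $\epsilon$, the errors at $f=\pm f_n$ are $\pm b-u^T\epsilon$. They differ by $2b$, so one of them has norm at least $\|b\|_2$.

\medskip
\noindent\textbf{Part (ii).} Define $h$ by $nh^d=n^{\max(\kappa,\delta)}$. Then $h\to0$, and $h^{2\nu}\ge n^{\alpha-1}$, so $\mu/(nh^d)\le Ch^{2s}$. By Lemma \ref{lem:samp}, we have $\|P\|_\infty\le Ch^s$ with probability at least $1-C\exp(-cn^\delta)$.

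On this event, take $\rho=Kh$ with $K$ a constant. For large $n$ we have $\rho\le1$, and \eqref{eq:power} and \eqref{eq:bump} give
\[
|1-u(x)^T\varphi_{x,\rho}(X)|\le P(x)\|\varphi_{x,\rho}\|_\N\le CK^{-s},\qquad x\in\Omega.
\]
Fix $K$ so that the right-hand side is at most $1/2$. Then $u(x)^T\varphi_{x,\rho}(X)\ge1/2$ on $\Omega$. Integrating over $x$ and applying the Cauchy--Schwarz inequality, we get
\[
\frac{\Vol^2}{4}\le V\sum_{j=1}^n\int_\Omega\varphi\Big(\frac{x_j-x}{\rho}\Big)^2dx\le CVn\rho^d .
\]
Thus $V\ge c/(nh^d)$, and \eqref{eq:bv} completes the proof. \qed

\section{Proof of Lemma \ref{lem:wave}}
Fix a bump $\chi$ supported in $\Omega$ and a unit vector $v$. For $t\ge1$, let $w$ be whichever of $\chi(x)\cos(tv^Tx)$ and $\chi(x)\sin(tv^Tx)$ has the larger $L_2$ norm. Then $|w|\le1$, $\|w\|_2^2\ge c_0:=\|\chi\|_2^2/2$, and
\[
|\F w(\omega)|^2\le|\F\chi(\omega-tv)|^2+|\F\chi(\omega+tv)|^2 .
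\]
The inequality $1+|y+z|^2\le2(1+|y|^2)(1+|z|^2)$ implies $(1+|\xi\pm tv|^2)^\theta\le Ct^{2\theta}(1+|\xi|^2)^\nu$ for both $\theta=\nu$ and $\theta=-\nu$. As $\F\chi$ decays rapidly, $\int|\F w(\omega)|^2(1+|\omega|^2)^\theta d\omega\le Ct^{2\theta}$ for both values of $\theta$. By \eqref{eq:norm}, and by \eqref{eq:dual} with $d\gamma=w\,dx$, there is a constant $C_0$ independent of $t$ such that
\[
\|w\|_\N\le C_0t^\nu,\qquad\Big|\int_\Omega gw\Big|\le C_0t^{-\nu}\|g\|_\N\quad(g\in\N).
\]
For every design,
\[
\|Sw\|_\N^2=w(X)^TR(R+\mu I)^{-2}w(X)\le n/\mu\le C/\lambda .
\]
Therefore
\[
\|w-Sw\|_1\ge\int_\Omega(w-Sw)w\ge c_0-Ct^{-\nu}\lambda^{-1/2}.
\]
Choose $t^\nu=K\lambda^{-1/2}$, with a constant $K\ge1$ so large that the right-hand side is at least $c_0/2$. Since $\lambda\le1$, we do have $t\ge1$. Then $f_n=w/(C_0t^\nu)$ has the three properties. \qed

\section{Proof of Lemma \ref{lem:samp}}\label{app:samp}
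Fix an integer $m\ge\nu$, and let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials for the nodes $0,1/m,\dots,1$. By continuity, we can fix $\tau\in(0,1)$ with $\sum_j|\ell_j(\tau)-\ell_j(0)|\le1/2$. The function
\[
D(\theta)=e^{i\tau\theta}-\sum_{j=0}^m\ell_j(\tau)e^{ij\theta/m}
\]
is bounded on $\RR$. Its derivatives of order $0,\dots,m$ vanish at zero, because interpolation is exact for polynomials of degree at most $m$. Hence $|D(\theta)|\le C\min(1,|\theta|)^m$. If the segment from $x$ to $x+v$ lies in $\Omega$, then \eqref{eq:dual} gives
\begin{align*}
\Big|g(x+\tau v)-\sum_{j=0}^m\ell_j(\tau)g(x+jv/m)\Big|^2
&\le C\|g\|_\N^2\int_{\RR^d}\min(1,|\omega||v|)^{2m}|\omega|^{-2\nu}d\omega\\
&\le C|v|^{2s}\|g\|_\N^2 .
\end{align*}
The last step is a change of scale, and the integral converges because $m\ge\nu>d/2$.

Now let $x$ maximize $|g|$ on $\Omega$, and take $v=h(y-x)$ with $y\in\Omega$. The segment lies in $\Omega$ by convexity. By the choice of $\tau$, the sum above differs from $g(x)$ by at most $\|g\|_\infty/2$. It follows that
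\begin{equation}\label{eq:peak}
\|g\|_\infty\le2|g(z)|+Ch^s\|g\|_\N\qquad\text{for all }z\in\Omega_x:=x+\tau h(\Omega-x).
\end{equation}

The set $\Omega$ contains an axis-parallel cube, say of side $2b$. So every set $\Omega_x\subset\Omega$ contains a cell of the lattice $b\tau h\mathbb{Z}^d$. Each cell inside $\Omega$ has probability $p=(b\tau h)^d/\Vol$, and there are at most $1/p$ such cells. By Chernoff's bound, a binomial variable with mean $np$ is below $np/2$ with probability at most $e^{-np/8}$. Thus, with probability at least $1-p^{-1}e^{-np/8}$, every $\Omega_x$ contains at least $np/2$ design points. Squaring \eqref{eq:peak} and averaging over these points proves \eqref{eq:samp}.

Finally, for any $x\in\Omega$, apply \eqref{eq:samp} to $g=k_x$. By \eqref{eq:kx} and \eqref{eq:power},
\[
P(x)^4\le C\Big(h^{2s}\|k_x\|_\N^2+\frac{\mu^2|u(x)|^2}{nh^d}\Big)\le C\Big(h^{2s}+\frac{\mu}{nh^d}\Big)P(x)^2,
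\]
which proves \eqref{eq:Pbound}. \qed

\section{Proof of Theorem \ref{thm:ci} and Corollary \ref{cor}}
Whenever $\kappa>0$, Lemma \ref{lem:samp} with $nh^d=n^\kappa$ shows that, with high probability,
\begin{equation}\label{eq:Pk}
\|P\|_\infty^2\le C\mu n^{-\kappa}.
\end{equation}
(For $\alpha\ge0$, this recovers the bound in Lemma F.8 of \citealp{wang}.) Let $f=\sqrt a\,f_n$. Since $\mu\hat\sigma^2\le|Y|^2/n$, Lemma \ref{lem:wave} gives
\[
\Ee\|\hat c\|_2^2\le Cn^{-\kappa}(\sigma_\epsilon^2+\|f\|_\infty^2)\le Cn^{-\kappa}(1+a\lambda).
\]
By Jensen's inequality and the Cauchy--Schwarz inequality,
\[
ca\lambda\le\|f-Sf\|_1^2\le\big(\Ee\|f-\hat f\|_1\big)^2\le\Q(f)\,\Ee\|\hat c\|_2^2 .
\]
Hence $\Q(f)\ge cn^\kappa\min(a\lambda,1)$, which is Theorem \ref{thm:ci}.

For large $n$, the events in Theorems \ref{thm:main} and \ref{thm:ci} have probability at least $1/2$. As $f_n$ does not depend on $X$, the lower bounds persist after averaging over $X$. Optimality fails for $\alpha>\alpha_*$ by Theorem \ref{thm:main}(i). It fails for $\alpha<\alpha_*$ by Theorem \ref{thm:main}(ii), since then $\max(\kappa,1/2)<1-\alpha_*$. The bound of Theorem \ref{thm:ci} tends to infinity if $a\to\infty$, and also if $a=1$ and $\alpha>\alpha_*$. This proves the corollary. \qed

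\section{Proof of Theorem \ref{thm:up}}
We first bound the estimated variance from below.

\begin{lemma}\label{lem:sig}
If $\kappa>0$, then with high probability $\Ee(\mu\hat\sigma^2)^{-2}\le C$ for all $f\in\N$.
\end{lemma}

\begin{proof}
Let $H=R(R+\mu I)^{-1}$, so that $\mu\hat\sigma^2=Y^T(I-H)Y/n$. By \eqref{eq:kx} and \eqref{eq:Pk}, for large $n$,
\[
H_{jj}=u_j(x_j)=P(x_j)^2/\mu\le1/4 .
\]
The eigenvalues of $H$ lie in $[0,1]$ and sum to at most $n/4$, so $k\ge n/2$ of them are at most $1/2$. Projecting $Y$ onto their eigenvectors gives $\mu\hat\sigma^2\ge\sigma_\epsilon^2W/(2n)$, where $W$ is noncentral chi-squared with $k$ degrees of freedom. Such a variable is stochastically larger than the central one, so $\Ee W^{-2}\le1/((k-2)(k-4))\le Cn^{-2}$.
\end{proof}

\noindent\textbf{Part (i).} The error $f(x)-\hat f(x)$ is normal. By \eqref{eq:power}, its second moment is at most $P(x)^2(\|f\|_\N^2+\sigma_\epsilon^2/\mu)$. Its fourth moment is at most three times the square of its second. The Cauchy--Schwarz inequality and Lemma \ref{lem:sig} therefore give
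\[
\Ee\frac{(f(x)-\hat f(x))^2}{\hat\sigma^2P(x)^2}\le C(\mu\|f\|_\N^2+\sigma_\epsilon^2),
\]
and we integrate over $\Omega$.

\medskip
\noindent\textbf{Part (ii).} Here we need an upper bound on the bias, for which we use a standard Hilbert--Schmidt argument (compare \citealp{caponnetto}). Let $h=n^{-1/(2\nu+d)}$, and give $\N$ the equivalent Hilbert norm
\[
\|g\|_*^2=\|g\|_2^2/\Vol+h^{2\nu}\|g\|_\N^2 .
\]
Squaring \eqref{eq:peak} and averaging over $z\in\Omega_x$ gives $\|g\|_\infty^2\le L\|g\|_*^2$, with $L=Ch^{-d}=Cn^{\alpha_*}$. So the self-adjoint rank-one operators $T_j$ defined by $\langle T_jg,g\rangle_*=g(x_j)^2$ have Hilbert--Schmidt norm at most $L$.

Let $Z=\|n^{-1}\sum_jT_j-\mathbb{E}T_1\|_{\rm HS}$. By independence, $\mathbb{E}Z\le L/\sqrt n\to0$. Changing one $x_j$ changes $Z$ by at most $2L/n$, so the bounded differences inequality \citep{mcdiarmid} gives $\mathbb{P}(Z>\mathbb{E}Z+t)\le\exp(-nt^2/(2L^2))$. As $\alpha_*<1/2$, we have $Z\le1/2$ with high probability. Then $\|g\|_2^2/\Vol\le|g(X)|^2/n+\|g\|_*^2/2$, that is,
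\[
\|g\|_2^2/\Vol\le2|g(X)|^2/n+n^{\alpha_*-1}\|g\|_\N^2,\qquad g\in\N.
\]
Take $g=f-Sf$. Since $g(X)=\mu(R+\mu I)^{-1}f(X)$, we have $Sf=\mu^{-1}\sum_jg(x_j)\Psi(\cdot-x_j)$. Expanding $\|g+Sf\|_\N^2$ gives $\|f\|_\N^2\ge\|g\|_\N^2+2|g(X)|^2/\mu$. Because $\mu/n\le Cn^{\alpha_*-1}$, it follows that
\[
\|f-Sf\|_2^2\le Cn^{\alpha_*-1}\|f\|_\N^2 .
\]
Theorem \ref{thm:main}(ii) with $\delta=\kappa$ gives $V\ge cn^{-\kappa}$ with high probability, and $\kappa<1-\alpha_*$. So by \eqref{eq:bv} the risk is at most $CV$ whenever $\|f\|_\N^2\le\log n$. On the other hand, Lemma \ref{lem:sig} and Jensen's inequality give $\Ee\hat\sigma^2\ge c/\mu$ for every $f$. By \eqref{eq:power}, $\Ee\|\hat c\|_2^2\ge c\|P\|_2^2/\mu\ge cV$. \qed

\section{Proof of Proposition \ref{prop:ex}}
Here $f_\Psi(\omega)=(2/\pi)(1+\omega^2)^{-2}$ and $s=3/2$.

\medskip
\noindent\textbf{Part (i).} We have $1\le\mu\le n$, so \eqref{eq:power} gives $|u(x)|\le1$ and $|\hat f(x)|\le|Y|$. By \eqref{eq:samp} with $h=n^{-1/2}$, with high probability,
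\[
\|f-\hat f\|_\infty^2\le C\big(n^{-3/2}\|f\|_\N^2+|Y|^2+|\epsilon|^2\big)\quad\text{for all }f\in\N.
\]
Next, $1=P(x)^2+u(x)^Tr(x)\le2P(x)\sqrt{n/\mu}$, so $\hat c(x)^2\ge c\mu\hat\sigma^2/n$. Also $|Y|^2\le n(n+\mu)\hat\sigma^2\le2n^2\mu\hat\sigma^2$. Lemma \ref{lem:sig} and the Cauchy--Schwarz inequality now give
\[
\Q(f)\le Cn\big(n^{-3/2}\|f\|_\N^2+n^2+n\big),
\]
which is at most $Cn^{7/2}$ when $\|f\|_\N^2\le n^4$.

\medskip
\noindent\textbf{Part (ii).} By a union bound, the design points are $n^{-3}$-separated with probability at least $1-1/n$. In that case the bump $b_j=\varphi_{x_j,n^{-3}}$ vanishes at all other design points, and $\|b_j\|_\N^2\le Cn^9$. For $w\in\RR^n$ we then have $w_j=\langle b_j,\sum_kw_k\Psi(\cdot-x_k)\rangle_\N$, so $|w|^2\le Cn^{10}w^TRw$. Hence $\Ee\hat\sigma^2\le Cn^{10}$ when $f=0$.

Let $x\in\Omega$ satisfy $|x-x_1|\le\sqrt\mu$. Since $2-2\Psi(t)\le t^2$, the choice $w=(1,0,\dots,0)^T$ gives
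\[
P(x)^2=\min_w\big\{1-2w^Tr(x)+w^T(R+\mu I)w\big\}\le2-2\Psi(x-x_1)+\mu\le2\mu .
\]
The same bound on $\Psi$ gives $|b_1(x)-1|\le\sqrt\mu\,\|b_1\|_\N$. As $u_1(x)=Sb_1(x)$, we obtain from \eqref{eq:power} that $|u_1(x)-1|\le C\sqrt\mu\,n^{9/2}\le1/2$ for large $n$. So $\hat f(x)$ is centered normal with variance at least $\sigma_\epsilon^2/4$, and
\[
\Ee\frac{\hat f(x)^2}{\hat c(x)^2}\ge\frac{(\Ee|\hat f(x)|)^2}{\Ee\hat c(x)^2}\ge\frac{c}{n^{10}\mu}.
\]
These points $x$ form an interval of length at least $\sqrt\mu$. Therefore $\Q(0)\ge cn^{-10}\mu^{-1/2}=cn$. \qed

\end{document}
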